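# Model Counting with Isomorphism Caching: Tight Lower Bounds for Query Lineages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability of a query on a tuple-independent database can be computed by lifted inference, which works on the query expression, or by running a model counter on the query's lineage. Beame, Li, Roy and Suciu gave queries that lifted inference evaluates in polynomial time, but whose lineages over a domain of size $n$ need decomposable logic decision diagrams (DLDDs) of size $2^{\Omega(\sqrt n)}$. These diagrams include the traces of DPLL-style counters. We raise their bound to $2^{n-4}$, which for each fixed query in their class is optimal up to a factor $O(n^2)$. However, the same lineages have polynomial-size diagrams once isomorphic subformulas may be shared, as in counters with symmetric component caching.

Our main result restores the separation in this stronger model. For every $r\ge3$ we give a union of conjunctive queries of arity $r$ that lifted inference evaluates with $O(n^r)$ arithmetic operations. Its lineage on the full domain needs DLDDs of size $2^{\Omega(n^{r-1})}$, even if any two subfunctions that differ by renaming and negating variables may share a node. Among hierarchical queries, both the exponent $r-1$ and the threshold $r=3$ are optimal.

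## 1 Introduction

Weighted model counting asks for the probability that a Boolean formula with independent variables is true. In a tuple-independent probabilistic database, the formula is the *lineage* of a query: it has a variable for each possible tuple and is true on the instances that satisfy the query [15]. *Grounded inference* hands the lineage to a propositional counter. *Lifted inference* manipulates the query expression instead, and evaluates many unions of conjunctive queries (UCQs) in polynomial time [10].

A DPLL-style counter branches on variables, splits formulas into variable-disjoint components, and caches its results. Its trace is a decision-DNNF [11]. Beame, Li, Roy and Suciu [5] introduced the more general DLDDs and proved a $2^{\Omega(\sqrt n)}$ lower bound for all nondegenerate Boolean combinations of a chain of queries $h_{k0},\dots,h_{kk}$. Some of these combinations are easy for lifted inference. The square root comes from a quasi-polynomial simulation of DLDDs by read-once branching programs (FBDDs). For monotone combinations and decision-DNNFs, the polynomial simulation of [4] gives $2^{\Omega(n/k)}$ instead. Later work established exponential bounds on lineages for sentential decision diagrams [6], for structured d-DNNFs [8], and, in the case of #P-hard queries, for general d-DNNFs [14].

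In all these formats a node is reused only for the same subfunction of the same variables. Counters need not be so limited. *Symmetric component caching* [13, 17, 3] reuses a count for every isomorphic component, and Bart et al. [2] study the corresponding diagrams. A grounding over a full domain is highly symmetric, and symmetry is a common explanation for the success of lifted inference. Does lifted inference still win if the counter is given every isomorphism for free?

We know of no earlier exponential lower bound for such diagrams on the lineage of a tractable query. Lower bounds for resolution with symmetry rules [16] concern refutations. Hardness results for symmetric first-order model counting [7] rest on complexity assumptions and apply to lifted algorithms as well.

**Our Contributions.** We first determine the DLDD size of the queries of [5] up to a polynomial factor: it is $2^{n+O(\log n)}$ (Theorem 3.1). We then show that their hardness disappears under isomorphism caching, as does that of every hierarchical query of arity at most two (Theorem 3.2).

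For each arity $r\ge3$ we construct a hierarchical UCQ that is easy for lifted inference but needs size $2^{\Omega(n^{r-1})}$ under isomorphism caching (Theorem 3.4). Every hierarchical query of arity $r$ has an ordinary ordered diagram of size $2^{O(n^{r-1})}$, so this bound is tight.

The bound cannot be obtained by counting subfunctions and dividing by $n!$, because renamings need not come from permutations of the domain. In our subfunctions many variables become interchangeable, and only their number is visible. We arrange that these numbers are entries of a Gram matrix of the earlier decisions, and we reconstruct the decisions from that matrix.

**Roadmap.** Section 2 defines the diagrams and Section 3 states the results. Section 4 gives the adversary argument behind both lower bounds, which are proved in Sections 5 and 6. Section 7 contains the upper bounds, and Section 8 discusses the scope of the results.

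## 2 Background

**Queries.** Queries are Boolean and have no constants or nullary relations. The *arity* of a query is the largest arity of its relations. Its lineage on $[n]=\{1,\dots,n\}$ has a variable for every possible tuple. A conjunctive query is *hierarchical* if, for any two variables, the sets of atoms containing them are nested or disjoint. We also call Boolean combinations of such queries hierarchical. This is the relevant class for separations, since non-hierarchical UCQs are #P-hard [10, 15]. Asymptotic notation may hide constants depending on the query.

**Boolean functions.** The *variables of* a function $\Phi$ are those on which it depends. We write $\Phi[\theta]$ for its restriction by a partial assignment $\theta$. For a set $A$ of variables, $\Phi(A)$ is its value when $A$ is set to 1 and everything else to 0. A *minterm* of a monotone $\Phi$ is a minimal $A$ with $\Phi(A)=1$.

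A *decomposition* is an identity $\Phi=\Phi'\circ\Phi''$, where $\Phi'$ and $\Phi''$ have no common variable and $\circ$ is a binary Boolean operation depending on both arguments. We write $\Phi\cong\Phi'$ if one function is obtained from the other by a one-to-one renaming of variables, negation of some variables, and possibly negation of the output.

**DLDDs.** A DLDD [5] is a finite rooted DAG whose nodes $u$ compute functions $\Phi_u$. There are four kinds of nodes.

- At a *sink*, $\Phi_u$ is constant.
- A *decision node* has a variable $Z$ and children computing $\Phi_u[Z{=}0]$ and $\Phi_u[Z{=}1]$.
- A *NOT-node* has a child computing $\neg\Phi_u$.
- A *decomposition node* has children computing the two parts of a decomposition of $\Phi_u$.

The size is the number of nodes. Decision-DNNFs, FBDDs and ordered diagrams (OBDDs) are special cases.

**Sym-DLDDs.** Following the idea of [2], a *Sym-DLDD* is defined in the same way, except that each child need only compute a function $\cong$ to the one prescribed above. Each edge may use its own isomorphism.

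If edges record whether the output is negated, the probability under the uniform distribution is computed in one bottom-up pass. For other distributions the renamings must preserve the weights. Our lower bound allows all renamings. A counter that branches, negates, splits into disjoint components and caches up to isomorphism produces a Sym-DLDD of size at most linear in its running time: a cache hit is an edge to a completed node.

## 3 Main Results

### An optimal bound for queries over $\mathbf h_k$

For $k\ge1$, the queries $h_{k0},\dots,h_{kk}$ of [10, 5] have the lineages

$$H_{k0}=\bigvee_{i,j}R(i)S_1(i,j),\qquad H_{kk}=\bigvee_{i,j}S_k(i,j)T(j),$$

$$H_{k\ell}=\bigvee_{i,j}S_\ell(i,j)S_{\ell+1}(i,j)\qquad(0<\ell<k),$$

where $i,j\in[n]$. Let $\mathbf H_k=(H_{k0},\dots,H_{kk})$.

**Theorem 3.1.** *Let $k,n\ge1$, and let $f$ be a Boolean function that depends on all its $k+1$ inputs. Every DLDD for $f(\mathbf H_k)$ has at least $2^{n-4}$ nodes. There is an OBDD with $O(k2^kn^22^n)$ nodes.*

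The lower bound does not depend on $k$ and does not require $f$ to be monotone. Even for FBDDs and $f=\mathrm{OR}$, it is asymptotically larger than the bound $2^{n-1}/n$ of [5].

### Upper bounds for hierarchical queries

**Theorem 3.2.** *Let $Q$ be a hierarchical query of arity at most $r$, where $r\ge2$.*

*(a) Its lineage on $[n]$ has an OBDD of size $2^{O(n^{r-1})}$.*

*(b) If $r=2$, its lineage on $[n]$ has a Sym-DLDD of size $n^{O(1)}$ that uses only decision nodes, sinks, and renamings induced by permutations of $[n]$.*

Part (b) is a propositional version of Van den Broeck's domain recursion [18]. It applies to every $f(\mathbf H_k)$. Thus, when the probability of a tuple depends only on its relation, these lineages do not separate lifted inference from isomorphism caching.

### Isomorphism caching versus lifted model counting

Fix $r\ge3$ and put $d=r-1$. A *point* is an element of $[n]^d$. A *direction* is a two-element subset $B$ of $[d]$. A direction $B$ and values $w\in[n]^{d-2}$ for the other coordinates determine a *plane*. We write $(x,y)_{B,w}$ for the point of this plane whose coordinates in $B$ are $x,y$, in order.

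Let $C$ be the set of pairs $(B,t)$, where $B$ is a direction and $t\in\{1,2,3\}$. The vocabulary has $d$-ary relations $R$ and $P_c$ for $c\in C$, and an $r$-ary relation $S_B$ for each direction. The first, second and third *corners* of the tuple $S_B(x,y,z,w)$ are

$$\kappa_1=(x,y)_{B,w},\qquad \kappa_2=(x,z)_{B,w},\qquad \kappa_3=(y,z)_{B,w}.$$

Define

$$a_c=\exists p\;R(p)\wedge P_c(p),\qquad g_{(B,t)}=\exists x,y,z,w\;R(\kappa_t)\wedge S_B(x,y,z,w),$$

$$Q_r=\bigvee_{c\in C}(a_c\wedge g_c)\ \vee\ \bigvee_{c\ne c'}(a_c\wedge a_{c'}).$$

This is a hierarchical UCQ. For $r=3$ there is one plane, and the bodies of the three queries $g_c$ are

$$R(x,y)S(x,y,z),\qquad R(x,z)S(x,y,z),\qquad R(y,z)S(x,y,z).$$

The outer function generalizes $X_0X_1\vee X_3X_2\vee X_0X_3$, which defines the query $Q_W$ of [12, 5]. Triangles are a classical source of $2^{\Omega(n^2)}$ bounds for ordinary FBDDs [1].

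**Proposition 3.3.** *For arbitrary tuple probabilities, $\Pr[Q_r]$ can be computed by inclusion/exclusion and independent products with $O(n^r)$ arithmetic operations. The lineage of $Q_r$ also has a d-DNNF of size $O(n^r)$.*

*Proof.* Put $a=\bigvee_c a_c$ and $e_c=g_c\vee\bigvee_{c'\ne c}a_{c'}$. When $a_c$ holds, $Q_r$ is equivalent to $e_c$. Hence $\neg Q_r$ is the disjoint union of $\neg a$ and the events $a_c\wedge\neg e_c$, and

$$\Pr[Q_r]=\Pr[a]+\sum_{c\in C}\bigl(\Pr[e_c]-\Pr[a_c\vee e_c]\bigr).$$

Each query on the right involves at most one $g_c$. Its lineage therefore has the form

$$\bigvee_{p\in[n]^d}\Bigl(R(p)\wedge\bigvee_{Z\in N_p}Z\Bigr),\tag{1}$$

where the $N_p$ are pairwise disjoint sets of $P$- and $S$-variables. This formula is read-once, so its probability takes linearly many operations.

For the second claim, $Q_r$ is the disjoint union of the event "at least two of the $a_c$ hold" and, for each $c$, the event "$a_c$ and $g_c$ hold, and no other $a_{c'}$ does". Each event has a constant-width OBDD that reads the blocks $\{R(p)\}\cup N_p$ of the lineage of $a$, or of $a_c\vee e_c$, one after another. The disjunction of these OBDDs is a d-DNNF. ∎

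**Theorem 3.4 (Main Result).** *For every fixed $r\ge3$, every Sym-DLDD for the lineage of $Q_r$ on $[n]$ has size $2^{\Omega(n^{r-1})}$.*

The lineage has $N=\Theta(n^r)$ variables. The separation is therefore between $O(N)$ and $2^{\Omega(N^{1-1/r})}$, and it holds even when all probabilities are $1/2$. By Theorem 3.2, no hierarchical query of the same arity gives an exponent of larger order.

## 4 Admissible Assignments

We adapt the admissible paths of [5] so that they can pass through decomposition nodes and renamings.

**Definition 4.1.** An *adversary of depth $m$* for a function $\Psi$ moves through positions. Each position carries a partial assignment, its *commitment*, which is initially empty. Uncommitted variables are *open*. If fewer than $m$ moves have been made, then for each open variable $Z$ there are two *moves on $Z$*. Both extend the commitment, and they commit $Z$ to opposite values.

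A *play* is a sequence of at most $m$ moves. A partial assignment is *admissible* for the play if it is contained in the final commitment and assigns every variable on which a move was made. Two plays *diverge* if they agree up to some position and then make the two different moves on one variable.

The adversary is *connected* if, for every play and every admissible $\theta$, the function $\Psi[\theta]$ is nonconstant, and in each of its decompositions at most one part has an open variable.

**Lemma 4.2.** *Suppose $\Psi$ has a connected adversary of depth $m$, and let $\mathcal D$ be a Sym-DLDD for $\Psi$. There are $2^m$ pairwise diverging plays, each with an admissible $\theta$ and a node $u$ of $\mathcal D$ such that $\Psi[\theta]\cong\Phi_u$. If $\mathcal D$ is a DLDD, then $\Psi[\theta]\in\{\Phi_u,\neg\Phi_u\}$.*

*Proof.* Walk down from the root, maintaining a play, an admissible $\theta$, and a node $u$ related to $\Psi[\theta]$ as stated. Stop when $m$ moves have been made. Since $\Psi[\theta]$ is nonconstant, $u$ is never a sink.

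At a NOT-node, or at a decision on a variable on which $\Phi_u$ does not depend, go to a child.

At any other decision node, the tested variable corresponds under the isomorphism to a variable $Z$ of $\Psi[\theta]$. Both restrictions by $Z$ correspond to children of $u$. If $Z$ is open, split the walk in two, one for each move on $Z$. Then add the committed value of $Z$ to $\theta$ and go to the corresponding child.

At a decomposition node, the isomorphism gives a decomposition $\Psi[\theta]=\Phi'\circ\Phi''$. One part, say $\Phi''$, has only committed variables. Add their values to $\theta$. The new restriction is nonconstant, so it is $\Phi'$ or $\neg\Phi'$. Go to the corresponding child.

Every step follows an edge of a finite DAG, so every walk makes $m$ moves. Walks split exactly at moves. ∎

We use the following fact to prove that an adversary is connected.

**Proposition 4.3.** *Let $\Phi=\Phi'\circ\Phi''$ be a decomposition of a monotone function into nonconstant parts with variable sets $V',V''$. Then one of the following holds:*

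*(i) every minterm of $\Phi$ lies in $V'$ or in $V''$;*

*(ii) every minterm meets both sets, and $(T_1\cap V')\cup(T_2\cap V'')$ is a minterm whenever $T_1,T_2$ are.*

*Proof.* The operation is not XOR or its negation, since otherwise $\Phi'$ and $\neg\Phi'$ would both be restrictions of $\Phi$ and hence monotone. After absorbing negations into the parts, it is $\vee$ or $\wedge$. Both parts are then restrictions of $\Phi$, so they are monotone. The two operations give (i) and (ii), respectively. ∎

In both applications $\Psi$ is a Boolean combination of monotone 2-DNFs. We view their terms as the edges of a graph $\Gamma$ on the variables. Our commitments never set both ends of an edge to 1. Call a variable *free in $\theta$* if $\theta$ leaves it unassigned and sets none of its neighbors to 1. For admissible $\theta$,

$$\Psi[\theta](A)=\Psi(A)\quad\text{for every set $A$ of free variables,}\tag{2}$$

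because the same edges are satisfied on both sides.

## 5 Optimal Lower Bounds for Boolean Combinations over $\mathbf H_k$

This section proves Theorem 3.1. For the upper bound, read all the $R(i)$. Then, for each $j$, read $T(j)$ followed by $S_1(i,j),\dots,S_k(i,j)$ for $i=1,\dots,n$. It suffices to remember the $R(i)$, the current $T(j)$, the last value read, and which $H_{k\ell}$ are already true. This gives width $2^{n+k+3}$ on $O(kn^2)$ levels.

For the lower bound, assume $n\ge4$, and put $\Psi=f(\mathbf H_k)$ and $m=n-4$. The *chain* $(i,j)$ is the path $R(i),S_1(i,j),\dots,S_k(i,j),T(j)$ in $\Gamma$. Its edges have *colors* $0,\dots,k$. Its ends are *hubs* and its other variables are *inner*. For a set $J$ of colors, $f(J)$ is the value of $f$ on the indicator vector of $J$.

**The adversary.** A position consists of a set of *used* hubs and an independent set $I$ of $\Gamma$, both initially empty. Call a variable *closed* if it is a used hub or an inner variable of a chain with two used hubs. All members of $I$ will be closed. The commitment sets $I$ to 1. It sets the neighbors of $I$, and the closed variables outside $I$, to 0. Thus unused hubs are open, and open variables are free in every admissible assignment.

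Let $Z$ be open. If $Z$ is a hub, its *segment* is $W_1=Z$, and both moves mark $Z$ as used. Otherwise fix an unused hub $W_1$ of its chain. The segment is then the path $W_1,\dots,W_t=Z$ along that chain, and both moves mark both hubs of the chain as used. One move adds the odd-indexed $W_s$ to $I$, and the other adds the even-indexed ones.

Every variable of the segment was open. Indeed, $W_1$ and $Z$ were open, and the variables between them were not closed and had no closed neighbor. Hence $I$ stays independent and the commitment is extended.

A move uses at most one new hub on each side, so at least four $R$-hubs and four $T$-hubs remain unused. A chain with two unused hubs is *fresh*. All its variables are open.

Given an edge $YZ$, choose three fresh chains, numbered $0,1,2$, that share no hub with each other or with the chain of $YZ$. For a set $J$ of colors, let $A_J$ consist of the ends of the color-$\ell$ edge of chain number $\ell\bmod3$, for all $\ell\in J$. These are the only edges inside $A_J$, and there is no edge from $A_J$ to $Y$ or $Z$.

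**Lemma 5.1.** *Let $\theta$ be admissible, and let $YZ$ be an edge with both ends free. Then $\Psi[\theta]$ depends on $Y$ and $Z$, and no decomposition of $\Psi[\theta]$ separates them.*

*Proof.* Let $\ell$ be the color of $YZ$, and choose $J\not\ni\ell$ with $f(J)\ne f(J\cup\{\ell\})$. Write $A_{\{\ell\}}=\{Y',Z'\}$. Set $A_J$ to 1, and set all other unassigned variables except $Y,Z,Y',Z'$ to 0. By (2), the result is $YZ\vee Y'Z'$ or its negation. This proves the dependence.

A decomposition separating $Y$ from $Z$ would restrict to one of $YZ\vee Y'Z'$ with nonconstant parts. It would violate both alternatives of Proposition 4.3. ∎

The open variables induce a connected subgraph of $\Gamma$: each is joined to an unused hub by its segment, and the unused hubs are joined by fresh chains. By Lemma 5.1, the adversary is connected.

The next lemma plays the role of *transparency* in [5].

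**Lemma 5.2.** *Let $\theta_1,\theta_2$ be admissible for two plays, with $\Psi[\theta_1]\in\{\Psi[\theta_2],\neg\Psi[\theta_2]\}$. If both ends of an edge $YZ$ are free in $\theta_1$, then both are free in $\theta_2$.*

*Proof.* Both restrictions have value $f(\emptyset)$ on the all-zero input, so they are equal. Choose the three fresh chains for $YZ$ in the first play. By Lemma 5.1 the common restriction depends on $Y$ and on all variables of these chains. Hence $\theta_2$ assigns none of them.

Let $J_0$ be the set of colors of edges from $Y$ to variables set to 1 by $\theta_2$. Consider any set $J$ of colors. An inner variable in $A_J$ has no neighbor assigned by $\theta_2$. A hub in $A_J$ lies only on edges of one color, and that color is in $J$. Therefore

$$f(J)=\Psi[\theta_1](A_J\cup\{Y\})=\Psi[\theta_2](A_J\cup\{Y\})=f(J\cup J_0).$$

Since $f$ depends on every input, $J_0$ is empty, and $Y$ is free in $\theta_2$. The same argument applies to $Z$. ∎

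*Proof of Theorem 3.1.* By Lemma 4.2, it suffices to show that assignments $\theta_1,\theta_2$ admissible for diverging plays give restrictions that are neither equal nor complementary. Suppose otherwise. Let $W_1,\dots,W_t=Z$ be the segment at the divergence, and let play 1 be the one that commits $W_1$ to 0.

Take the chain from $W_1$ to an opposite hub that is unused at the end of play 1. All its variables except $W_1$ are open in that play. Let $W_0$ be the neighbor of $W_1$ on this chain. Applying Lemma 5.2 to the next edge of the chain shows that $W_0$ is free in both assignments.

Suppose $W_{s-1}$ is free in both, where $1\le s\le t$. One of the plays commits $W_s$ to 1. Its assignment does not set $W_s$, since $W_{s-1}$ is free. It sets no neighbor of $W_s$ to 1, since $I$ is independent. So both ends of $W_{s-1}W_s$ are free in this assignment, and by Lemma 5.2 in the other too.

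By induction $Z$ is free. But both assignments set $Z$, a contradiction. ∎

## 6 Lower Bounds for Sym-DLDDs

This section proves Theorem 3.4. Let $\Psi$ be the lineage of $Q_r$. The graph $\Gamma$ joins $R(p)$ to each $P_c(p)$ and to each $S$-variable with corner $p$. Put $m=\lfloor\varepsilon n^d\rfloor$, where $0<\varepsilon\le1/4$ is a constant chosen in Section 6.3, and let $n$ be large.

**The adversary.** The *support* of $R(p)$ and of $P_c(p)$ is $\{p\}$. The support of an $S$-variable is its set of corners. A position is a pair $(M,K)$ of disjoint sets of points, initially empty. Points outside $M\cup K$ are *fresh*. The commitment is as follows:

- $R(p)$ is 0 if $p\in M$, and 1 if $p\in K$.
- A $P$- or $S$-variable is 1 if its support lies in $M$, and 0 if its support meets $K$.

A variable is open exactly when its support avoids $K$ and contains a fresh point. The two moves on it add all fresh points of its support to $M$, or all of them to $K$.

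No edge has both ends committed to 1, and open variables are free in every admissible assignment. Also $|M\cup K|\le3m$, so at least three points stay fresh. Diverging plays end with different sets $M$, since some point goes to $M$ in one and to $K$ in the other.

**Lemma 6.1.** *This adversary is connected.*

*Proof.* Let $\theta$ be admissible, let $p\ne q$ be fresh, and let $c\ne c'$. By (2), the following are minterms of the monotone function $\Psi[\theta]$:

1. $T_p=\{R(p),P_c(p),P_{c'}(p)\}$;
2. $\{R(p),P_c(p),R(q),P_{c'}(q)\}$;
3. $\{R(p),P_{(B,t)}(p),Z\}$, for any open $S_B$-variable $Z$ whose $t$-th corner is $p$.

In particular, $\Psi[\theta]$ is nonconstant. Consider a decomposition with nonconstant parts. In case (ii) of Proposition 4.3, mixing $T_p$ and $T_q$ in both ways gives two disjoint minterms inside $T_p\cup T_q$, neither equal to $T_p$ or $T_q$. This is impossible, because every such minterm contains both $R(p)$ and $R(q)$.

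So case (i) holds. The minterms of the second kind put all open $R$- and $P$-variables in one part. Those of the third kind put all open $S$-variables there too. ∎

The main step is to show that a restriction reveals much of $M$ even after its variables have been renamed.

**Lemma 6.2.** *If $\varepsilon$ is sufficiently small, the following holds for every Boolean function $F$. The plays that have an admissible $\theta$ for which $\Psi[\theta]$ is a renaming of $F$, without negations, end with at most $2^{\varepsilon n^d/2+o(n^d)}$ different sets $M$. The $o(n^d)$ term does not depend on $F$.*

*Proof of Theorem 3.4.* Take the $2^m$ plays given by Lemma 4.2. Group them by their node $u$ and by whether the isomorphism to $\Phi_u$ negates the output. Within a group, any two restrictions differ by a renaming and by input negations. Both are monotone, so no variable on which they depend is negated. The sets $M$ are distinct, so Lemma 6.2 bounds the size of each group. There are at most two groups per node, and hence at least $2^{\varepsilon n^d/2-o(n^d)}$ nodes. ∎

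We prove Lemma 6.2 by encoding $M$ for a decoder who knows $F$. Fix a play, an admissible $\theta$, and a renaming of $\Phi=\Psi[\theta]$ to $F$. The *name* of a variable of $\Phi$ is its image in $F$. A name can be specified with $O(\log n)$ bits.

### 6.1 Recovering the residual graph

Let $G$ consist of the edges of $\Gamma$ with both ends free in $\theta$. Label an edge by the set of $c\in C$ for which it is a term of the lineage of $e_c$. The label of $R(p)P_c(p)$ is $C\setminus\{c\}$, which has at least two elements. An edge from $R(p)$ to an $S_B$-variable has label $\{(B,t): p\text{ is its $t$-th corner}\}$. In particular, no label is empty.

**Lemma 6.3.** *All vertices of $G$ are variables of $\Phi$. From $F$ and $O(\log n)$ bits, the decoder can compute the labeled graph $G$, with each vertex replaced by its name.*

*Proof.* Choose three fresh points $o_1,o_2,o_3$. The variables $R(o_j)$ and $P_c(o_j)$ occur in minterms of $\Phi$, and we supply their names. For a set $A$ of at most two unassigned variables, put

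$$\chi(A)=\{c:\ \Phi(A\cup\{R(o_j),P_c(o_j)\})=1\text{ for }j=1,2,3\}.$$

We claim that $c\in\chi(A)$ exactly when $e_c$ holds under $\theta$ with $A$ set to 1 and the remaining variables set to 0.

The two added variables make $a_c$ true, so each of the three evaluations returns the value of $e_c$. If $e_c$ holds without them, it holds with them. Conversely, write the lineage of $e_c$ in the form (1). The set $A$ misses the block $\{R(o_j)\}\cup N_{o_j}$ for some $j$. Since $o_j$ is fresh, $\theta$ sets no variable of this block to 1. Adding $R(o_j)$ and $P_c(o_j)$ therefore does not change $e_c$, in which $P_c$ does not occur. This proves the claim.

It follows that an unassigned $Y$ is free exactly when $\chi(\{Y\})$ is empty. For free $Y,Z$, the set $\chi(\{Y,Z\})$ is the label of $YZ$ if this is an edge, and is empty otherwise. Comparing $\chi(\{Y,Z\})$ with $\chi(\{Y\})$ and $\chi(\{Z\})$ shows that $\Phi$ depends on both ends of each edge of $G$. Finally, the decoder can evaluate $\chi$ on names by using $F$. ∎

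The graph $G$ reflects $M$ through the following observation:

$$\text{if $\theta$ does not set $R(p)$ to 1, then $R(p)$ is free exactly when $p\notin M$.}\tag{3}$$

Indeed, a point $p\in M$ entered $M$ by a move on a variable that $\theta$ assigns. That variable is $R(p)$ itself or a neighbor with value 1. If $p\notin M$, then $R(p)$ is not committed to 0 and no neighbor is committed to 1.

Now fix a plane $(B,w)$ and omit $B,w$ from the notation. View the part of $M$ in this plane as a 0/1 matrix $(M_{xy})$. A pair $(x,y)$ is *good* if $x\ne y$ and the point $(x,y)$ is fresh; otherwise it is *bad*. A *$t$-edge* is an edge of $G$ with label $\{(B,t)\}$.

**Lemma 6.4.**

*(a) Let $(x,y)$ and $(x,z)$ be good, with $y\ne z$. At most one vertex is joined to $R(x,y)$ by a 1-edge and to $R(x,z)$ by a 2-edge. We have $M_{yz}=1$ exactly when this vertex exists and has no 3-edge. If $(y,z)$ is good, the vertex exists and its unique 3-edge leads to $R(y,z)$.*

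*(b) Let $(y,z)$ be good. The number of degree-one vertices joined to $R(y,z)$ by a 3-edge is $\sum_xM_{xy}M_{xz}$. The corresponding number for 1-edges is $\sum_xM_{yx}M_{zx}$.*

*Proof.* (a) The only candidate is $S(x,y,z)$, and its three corners are distinct. If $(y,z)\notin K$, this variable is open, so the vertex exists. Whenever the vertex exists it is free, so $\theta$ does not set $R(y,z)$ to 1. By (3), it then has a 3-edge exactly when $(y,z)\notin M$.

(b) The 3-edges at $R(y,z)$ lead to the free variables $S(x,y,z)$ whose first two corners differ from $(y,z)$. Such a variable has degree one exactly when neither $R(x,y)$ nor $R(x,z)$ is free. By (3), this means $M_{xy}=M_{xz}=1$. Conversely, if these two points are in $M$, they differ from the fresh point $(y,z)$, and $S(x,y,z)$ is open and therefore free. For 1-edges, apply the same argument to $S(y,z,x)$. ∎

### 6.2 Recovering a sparse plane

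**Lemma 6.5.** *For every $\eta>0$ there is a $\beta>0$ with the following property. If a plane has $u\le\beta^2n^2$ bad pairs, the decoder can compute its matrix $(M_{xy})$ from the renamed copy of $G$ and $\eta u+O(n\log^2n)$ further bits.*

*Proof.* Take $\beta\le1/4$. The *load* of an element of $[n]$ is the number of bad pairs containing it. The loads sum to at most $2u$. Let $H$ be the set of elements of load greater than $n/4$, and let $L$ be the set of those of load at most $\beta n$. These sets are disjoint, and

$$h:=|H|\le 8u/n\le8\beta^2n,\qquad n-|L|\le2\beta n.$$

Write down $H$, $L$ and the diagonal of the matrix, using $3n$ bits.

**Step 1: entries with both indices outside $H$.** For distinct $y,z\notin H$, at least $n/2$ elements $x$ make both $(x,y)$ and $(x,z)$ good. By a random choice and a union bound, some list of $\lceil2\log_2n\rceil+1$ elements contains such an $x$ for every pair $y,z$.

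Write down this list. For each $x$ in it and each $y\in[n]$, record whether $(x,y)$ is good and, if so, the name of $R(x,y)$. This takes $O(n\log^2n)$ bits.

By Lemma 6.4(a), the decoder now knows $M_{yz}$ for all $y,z\notin H$. If told that such a pair is good, it can also find the name of $R(y,z)$, and hence the two sums in Lemma 6.4(b).

**Step 2: entries with first index in $H$.** These entries form the vectors $v_y=(M_{xy})_{x\in H}$, for $y\in[n]$. Let $E\subseteq\mathbb R^H$ be the span of the $v_y$ with $y\in L$. Choose $L_0\subseteq L$ indexing a basis of $E$, so that $|L_0|\le h$. Write down:

- the set $L_0$, using $n$ bits;
- $v_y$ for all $y\notin L$, using at most $2\beta nh$ bits;
- $v_z$ for all $z\in L_0$, using at most $h^2\le8\beta^2nh$ bits;
- for each $z\in L_0$, the set of $y$ for which $(y,z)$ is bad.

Each set in the last item has at most $\beta n$ elements. That item therefore takes at most $h\lceil\operatorname{ent}(\beta)n\rceil$ bits, where $\operatorname{ent}$ is the binary entropy function.

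For each good pair $(y,z)\in L\times L_0$, Step 1 lets the decoder compute

$$\langle v_y,v_z\rangle=\sum_{x\in[n]}M_{xy}M_{xz}-\sum_{x\notin H}M_{xy}M_{xz}.$$

The map $v\mapsto(\langle v,v_z\rangle)_{z\in L_0}$ is a linear bijection from $E$ to $\mathbb R^{L_0}$, because the Gram matrix of a real basis is invertible. For $y\in L$, let $\nu_y$ be the number of $z\in L_0$ for which $(y,z)$ is bad. The known inner products confine $v_y$ to a known affine subspace of dimension $\nu_y$.

Some $\nu_y$ coordinates determine a point of this subspace. Write down the bits of $v_y$ in the lexicographically first such set of coordinates. Since $L_0\subseteq L$, the total cost is $\sum_{y\in L}\nu_y\le\beta nh$.

**Step 3: entries with second index in $H$.** Repeat Step 2 for the vectors $(M_{yx})_{x\in H}$, using the second sum in Lemma 6.4(b).

The whole matrix is now known. The length of each field is determined by the preceding fields, so codes for several planes can be concatenated. Since $nh\le8u$, the total length is at most

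$$16\bigl(3\beta+8\beta^2+\operatorname{ent}(\beta)\bigr)u+O(n\log^2n).$$

The coefficient of $u$ tends to 0 with $\beta$. ∎

### 6.3 Proof of Lemma 6.2

Let $b=\binom d2$ be the number of directions, and take $\beta$ from Lemma 6.5 for $\eta=1/(16b)$. Call a plane *sparse* if it has at most $\beta^2n^2$ bad pairs.

The code starts with the bits of Lemma 6.3 and one bit per plane saying whether it is sparse. It continues with the codes of all sparse planes. The planes of one direction partition $[n]^d$, so together they have at most $3m+n^{d-1}\le4\varepsilon n^d$ bad pairs. The length so far is therefore at most

$$4b\eta\varepsilon n^d+O(n^{d-1}\log^2n)=\varepsilon n^d/4+o(n^d).$$

Let $D$ be the set of points that lie in no sparse plane. The decoder knows $D$, so one more bit for each point of $D$ completes the description of $M$. It remains to choose $\varepsilon$ so that $|D|\le\varepsilon n^d/4$.

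Put $\lambda=4\varepsilon/\beta^2$. In each direction at most $\lambda n^{d-2}$ planes are not sparse. If $d=2$, choose $\varepsilon$ so that $\lambda<1$. Then the only plane is sparse and $D$ is empty.

For $d\ge3$ we use Shearer's inequality [9]: if every element of $[d]$ lies in at least $s$ of the sets $I_1,\dots,I_b\subseteq[d]$, then every $D\subseteq[n]^d$ satisfies

$$|D|^s\le\prod_{i=1}^b|\operatorname{proj}_{I_i}D|.$$

Apply it to the complements of the directions, with $s=\binom{d-1}2$. Each projection of $D$ has at most $\lambda n^{d-2}$ elements, and $b/s=d/(d-2)$. Hence

$$|D|\le(4\varepsilon/\beta^2)^{d/(d-2)}\,n^d.$$

The exponent exceeds 1 and $\beta$ does not depend on $\varepsilon$. So the right side is at most $\varepsilon n^d/4$ for sufficiently small $\varepsilon$.

Thus $F$ and a string of at most $\varepsilon n^d/2+o(n^d)$ bits determine $M$. ∎

## 7 Upper Bounds for Hierarchical Queries

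This section proves Theorem 3.2.

**Proof of (a).** Consider a hierarchical conjunctive query occurring in $Q$, and an atom in it whose set $X$ of variables has size $r$. For the variables in $X$, the sets of atoms containing them intersect, so they form a chain. Let $z\in X$ have the smallest set. Every atom containing $z$ contains all of $X$ and, by the arity bound, no other variable.

The atoms with variable set $X$ can therefore be grouped into a subformula $\varphi(\bar x)=\exists z\,\gamma(\bar x,z)$, where $\gamma$ is their conjunction and $\bar x$ lists $X\setminus\{z\}$. Do this for every such $X$. All remaining atoms have fewer than $r$ variables. So $Q$ is determined by the truth values of the $\varphi(\bar a)$, for $\bar a\in[n]^{r-1}$, together with the tuples that have fewer than $r$ distinct entries.

The OBDD first reads and stores these $O(n^{r-1})$ tuples. Then, for each $r$-element subset of $[n]$, it reads the group of $O(1)$ tuples having exactly that set of entries. It keeps a flag for each $\varphi(\bar a)$, recording whether a witness has been found. Every ground instance of $\gamma$ uses only stored tuples or only tuples of a single group. A group can thus be forgotten once the flags have been updated. The memory has $O(n^{r-1})$ bits, which proves (a).

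**Proof of (b).** For $r=2$, process the groups $\{i,j\}$, $i<j$, in lexicographic order. The stored tuples and flags of an element form its *type*, and there are $O(1)$ types.

While group $\{i,j\}$ is being read, the set of unread tuples is invariant under every permutation of $[n]$ that fixes $i$ and $j$ and preserves the three remaining intervals. Consider two states on the same level. Suppose they agree on the types of $i$ and $j$, on the bits read in the current group, and on the number of elements of each type in each interval. One of these permutations maps the first state to the second. Since $Q$ is invariant under permutations of the domain, it also maps the first residual function to the second.

The same argument applies in the initial phase if the stored tuples are read element by element. Each level therefore has $n^{O(1)}$ classes of states. Keep one state from each class and redirect the edges accordingly. ∎

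## 8 Discussion

For the queries of Beame, Li, Roy and Suciu, the DLDD size is $2^n$ up to a polynomial factor, and isomorphism caching reduces it to a polynomial. From arity three on, there are queries with linear-size lifted evaluations on which isomorphism caching saves at most a constant factor in the exponent. On these queries, inclusion/exclusion achieves something that sharing isomorphic subformulas cannot.

Our lower bounds concern diagrams for the lineage itself. They do not cover counters that introduce auxiliary variables, branch on parities, or take linear combinations of counts. Some restriction is necessary, since by Proposition 3.3 the lineage of $Q_r$ is a disjoint union of constantly many linear-size OBDDs. We leave open whether Theorem 3.4 survives branching on parities with caching up to affine equivalence, and which ternary UCQs have polynomial-size Sym-DLDDs.
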